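# Convex Representation Learning with Finitely Many Features: Sharp Accuracy Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning with a $\|\Phi\|_{p,1}$ regularizer is equivalent to a convex problem when the dictionary may be arbitrarily large. We study how many features are needed to come within a factor $1+\epsilon$ of the convex optimum, uniformly over basis constraints in $\mathbb{R}^n$, losses and sample sizes. For $2\le p<\infty$ the answer is asymptotically $(p-1)n/(2\epsilon)$, including the constant. For $4/3<p<2$ it has order $n^{q/2}\epsilon^{-2/p}$, where $q$ is conjugate to $p$, whereas for even integers $q$ it has order $n^{q/2}/\epsilon$. For the remaining $p>1$ we determine the exponent of $\epsilon$ to within $1/3$. We also identify when a fixed number of features gives exact equivalence.

## Introduction

A learned representation consists of a dictionary of basis vectors and a code for each observation. Optimizing the two jointly is a nonconvex problem. One way around this difficulty is to leave the size of the dictionary free and let a regularizer decide which features are used. Following (Bach, Mairal, and Ponce 2008), Theorem 1 of (Zhang et al. 2011) shows that, for any compact spanning set of basis vectors and any $\|\Phi\|_{p,1}$ regularizer, the resulting problem is a convex program in the reconstruction.

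That theorem does not say how large the dictionary becomes. Carathéodory's theorem gives $nm$ features for $m$ observations in $\mathbb{R}^n$ (Haeffele and Vidal 2020), and this can be refined to a product of ranks (Shenouda et al. 2024). Such counts cannot be improved for exact representations under general norms (Pełczyński and Tomczak-Jaegermann 1988).

Better counts are available if a factor $1+\epsilon$ is tolerated. For $p=2$ the question is one of A-optimal design, where sharp rounding bounds are known (Nikolov, Singh, and Tantipongpipat 2019). For other $p$, duality converts recent norm sparsification theorems into feature bounds. This gives $O(n/\epsilon^2)$ for $p\ge2$ from (Reis and Rothvoss 2026), and $O(n^{q/2}\epsilon^{-2-\sigma})$ for $p<2$ and any $\sigma>0$ from (Pellegrino and Teixeira 2026). For the related task of preserving the minimizer of an $\ell_q$ regression, $\tilde O(n/\epsilon)$ rows suffice when $1<q<2$, and $\tilde O(n^{q/2}\epsilon^{1-q})$ when $q>2$ (Musco et al. 2022; Woodruff and Yasuda 2024). These results already supply the power of $n$. They leave open the price of accuracy.

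In this paper we strengthen the theorem of (Zhang et al. 2011) to finite dictionaries and identify that price. First, we show that deleting features one at a time achieves $(p-1)n/(2\epsilon)$ for $2\le p<\infty$, and that no method has a smaller leading constant. Our second and main contribution concerns $1<p<2$. Here we obtain $O(n^{q/2}\epsilon^{-\theta})$ features, where
$$\theta=2-\frac{2\lfloor q/2\rfloor}{q}<\min(2,\,q-1),$$
and we prove matching lower bounds for all $p\ge4/3$ and all even $q$. The optimal exponent is therefore discontinuous: it tends to $3/2$ as $p$ decreases to $4/3$, but equals $1$ at $p=4/3$. For $q>4$ not an even integer, a gap remains between the exponents $1$ and $\theta<4/3$.

## Preliminaries: Norms and Duality

Throughout, $1<p\le\infty$ and $1/p+1/q=1$. A prime denotes transposition, $\circ$ the entrywise product, and $\|\cdot\|_{sp}$ the spectral norm. We write $b_i$ for the columns of $B$, called *atoms*, and $\phi_i'$ for the rows of $\Phi$, so that $\|\Phi\|_{p,1}=\sum_i\|\phi_i\|_p$. For $1<s<\infty$, the map $J_s(t)=\operatorname{sign}(t)|t|^{s-1}$ acts entrywise. A *form* is a homogeneous polynomial. Positive constants $c,C$ may change from line to line, and depend only on $p$ unless stated otherwise.

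For $2\le p<\infty$ and $x\ne0$, smoothness of the squared $p$-norm (Ball, Carlen, and Lieb 1994) gives
$$\|x+h\|_p\le\|x\|_p+J_p(x/\|x\|_p)'h+\frac{(p-1)\|h\|_p^2}{2\|x\|_p}.\tag{1}$$
For $q\ge2$ define the scalar remainder $D(y,z)=(|y+z|^q-|y|^q)/q-J_q(y)z$. It equals $(q-1)z^2\int_0^1(1-t)|y+tz|^{q-2}dt$, so by homogeneity and compactness
$$c\,(|y|^{q-2}z^2+|z|^q)\le D(y,z)\le C\,(|y|^{q-2}z^2+|z|^q).\tag{2}$$
Whenever $B\Phi=X$, Hölder's inequality gives, for every $\Gamma$,
$$\operatorname{tr}(\Gamma'X)\le\sum_i\|\phi_i\|_p\,\|\Gamma'b_i\|_q.\tag{3}$$
We also need the standard converse.

**Lemma 1** *For fixed $B$,*
$$\min_{\Phi:B\Phi=X}\|\Phi\|_{p,1}=\sup\{\operatorname{tr}(\Gamma'X):\|\Gamma'b_i\|_q\le1\ \text{for all }i\},$$
*where both sides may be infinite. If $p<\infty$ and a minimizer has $w_i=\|\phi_i\|_p>0$ for all $i$, then there is a matrix $\Lambda$ such that*
$$y_i:=\Lambda'b_i,\qquad\|y_i\|_q=1,\qquad\phi_i=w_iJ_q(y_i).\tag{4}$$

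*Proof:* If the constraint is feasible, the identity is Lagrange duality, as in (Zhang et al. 2011, eqs. 13–18). Otherwise some $\Gamma$ has $\Gamma'B=0$ and $\operatorname{tr}(\Gamma'X)>0$, and can be scaled. Stationarity at a minimizer reads $J_p(\phi_i/w_i)=\Lambda'b_i$, which gives (4). ■

## Representation Learning with Finitely Many Features

Let $\mathcal B\subset\mathbb{R}^n$ be compact and spanning, let $X$ be an $n\times m$ data matrix, let $L\ge0$ be a convex loss, and let $\alpha>0$. The best objective attainable with $k$ features is
$$V_k=\inf_{B\in\mathcal B^k,\ \Phi}L(B\Phi;X)+\alpha\|\Phi\|_{p,1}.$$
Define $R_k(X)=\min\{\|\Phi\|_{p,1}:B\in\mathcal B^k,\ B\Phi=X\}$, which is infinite if no factorization exists, and $R=\min_kR_k$. These minima are attained, by compactness and Carathéodory's theorem. Theorem 1 of (Zhang et al. 2011) identifies $R(X)$ with their induced norm $\|X'\|^*_{(\mathcal B,q)}$, so that
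$$\inf_kV_k=V:=\inf_{\hat X}L(\hat X;X)+\alpha R(\hat X).$$

*Notation:* $K_p(n,\epsilon)$ is the least $k$ such that $V_k\le(1+\epsilon)V$ for all $\mathcal B$, $m$, $X$, $L$ and $\alpha$. It is infinite if there is no such $k$.

**Lemma 2** *$K_p(n,\epsilon)\le k$ if and only if $R_k(X)\le(1+\epsilon)R(X)$ for all $\mathcal B$, $m$ and $X$.*

*Proof:* Sufficiency follows from $V_k=\inf_{\hat X}L(\hat X;X)+\alpha R_k(\hat X)$. For necessity take the squared Frobenius loss, so that $V\le\alpha R(X)$. A minimizer with $k$ features then has $\|\Phi\|_{p,1}\le(1+\epsilon)R(X)$ and $\|B\Phi-X\|_F^2\le(1+\epsilon)\alpha R(X)$. Pass to a convergent subsequence as $\alpha\to0$. ■

Thus all of our upper bounds reproduce the reconstruction exactly. Only the regularizer increases.

**Subspace Learning** The choice $p=2$ underlies convex subspace learning, and larger $p$ encourages a feature to be used more evenly across observations. In this range there is a simple explicit bound.

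**Proposition 1** *If $2\le p<\infty$ and $k>n$, then*
$$V\le V_k\le\Big(\frac{k}{k-n}\Big)^{(p-1)/2}V.$$
*No smaller exponent is valid for all instances.*

*Proof:* The inequality follows from Lemma 3 below, and sharpness from Theorem 1(a). ■

We claim no novelty at $p=2$, where (Nikolov, Singh, and Tantipongpipat 2019) yields the slightly better factor $\sqrt{k/(k-n+1)}$.

**Sparse Coding** As $p$ decreases from $2$ toward $1$, the regularizer increasingly favors sparse entries. The dependence on the dimension worsens steadily, but the dependence on accuracy does not.

**Proposition 2** *For small $\epsilon$ and all $n\ge n_0(\epsilon)$, up to absolute constant factors,*
$$K_{3/2}(n,\epsilon)\asymp n^{3/2}\epsilon^{-4/3},\qquad K_{4/3}(n,\epsilon)\asymp n^2\epsilon^{-1}.$$

*Proof:* Take $q=3$ and $q=4$ in Theorem 1(c) below. ■

**General Formulation** We now state the main result.

**Theorem 1**

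*(a) For $2\le p<\infty$ and all $n$ and $\epsilon>0$,*
$$K_p(n,\epsilon)\le n+\Big\lceil\frac{(p-1)n}{2\ln(1+\epsilon)}\Big\rceil.$$
*The constant is sharp:* $\displaystyle\lim_{\epsilon\to0}\liminf_{n\to\infty}\frac{\epsilon K_p(n,\epsilon)}{n}=\frac{p-1}{2}$.

*(b) For $2\le p\le\infty$, $0<\epsilon\le1$ and $n\ge4/\epsilon^2$, up to absolute constant factors,*
$$K_p(n,\epsilon)\asymp\frac n\epsilon\,\min\Big(p,\frac1\epsilon\Big).$$

*(c) Let $1<p<2$ and $\theta=2-2\lfloor q/2\rfloor/q$. Put $\theta_0=2/p$ if $q<4$, and $\theta_0=1$ otherwise. Then*
$$c\,n^{q/2}\epsilon^{-\theta_0}\le K_p(n,\epsilon)\le C\,n^{q/2}\epsilon^{-\theta}.$$
*The upper bound holds for all $n$ and $0<\epsilon\le1$. The lower bound holds for $0<\epsilon\le\epsilon_0(p)$ and $n\ge n_0(p,\epsilon)$. The exponents agree when $p\ge4/3$ and when $q$ is an even integer.*

*(d) For $1<p<\infty$ and $n\ge2$, we have $K_p(n,0)=\binom{n+q-1}{q}$ if $q$ is an even integer, and $K_p(n,0)=\infty$ otherwise.*

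The next two sections give the proof.

## Upper Bounds

**Greedy Deletion** The first method removes one atom at a time, guided by leverage scores. This follows the backward selection used for least squares criteria in (Avron and Boutsidis 2013). For even $q$ we compute leverage among forms of degree $q/2$, a lifting used for embeddings in (Schechtman 2011).

**Lemma 3** *Suppose either that $2\le p<\infty$ and $r=1$, or that $q=2r$ is an even integer. Let $d=\binom{n+r-1}{r}$. Then for $k>d$,*
$$R_k\le\Big(\frac{k}{k-d}\Big)^{(p-1)/2}R.$$

*Proof:* We show that for $N>d$,
$$R_{N-1}\le\Big(1+\frac{p-1}{2}\cdot\frac{d}{N(N-d)}\Big)R_N.\tag{5}$$
This suffices, since $R_N=R$ for large $N$ and
$$\sum_{N>k}\frac d{N(N-d)}=\sum_{i=k-d+1}^k\frac1i\le\ln\frac k{k-d}.$$

We may assume $R_N(X)=1$, and that an optimal factorization has no zero row. Use the notation (4), so that $\sum_iw_i=1$. Let $P$ be the orthogonal projection of $\mathbb{R}^N$ onto
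$$\mathcal F=\{(\sqrt{w_i}\,F(b_i))_i:F\text{ a form of degree }r\}.$$
Each $P_{ii}$ is positive because $b_i\neq0$, and $\sum_iP_{ii}\le d$. By Cauchy–Schwarz, $\sum_i(1/P_{ii}-1)\ge N(N-d)/d$. Hence some $l$ satisfies
$$\kappa:=1/P_{ll}-1\ge w_lN(N-d)/d>0.$$
It remains to show that deleting $b_l$ raises the cost by at most $(p-1)w_l/(2\kappa)$.

First let $p\ge2$ and $r=1$. The vector $u=(I-P)e_l/(1-P_{ll})$ has $u_l=1$ and $\sum_{i\ne l}u_i^2=1/\kappa$. Put $a_i=u_i\sqrt{w_i/w_l}$. Since $u\perp\mathcal F$, we have $\sum_ia_ib_i=0$. The rows $\phi_i-a_i\phi_l$ therefore represent $X$, and row $l$ vanishes. Apply (1) for $i\ne l$, and use $0=w_l-y_l'\phi_l$ for $i=l$. This gives
$$\sum_i\|\phi_i-a_i\phi_l\|_p\le1-\phi_l'\Lambda'\sum_ia_ib_i+\frac{p-1}2\sum_{i\ne l}\frac{a_i^2w_l^2}{w_i}=1+\frac{(p-1)w_l}{2\kappa}.$$

Now let $q=2r$. Take any $\Gamma$ with $\|\Gamma'b_i\|_q\le1$ for $i\ne l$, and set
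$$z_i=(\Gamma-\Lambda)'b_i,\qquad D_i=\sum_jD(y_{ij},z_{ij})=\frac{\|\Gamma'b_i\|_q^q-1}{q}-J_q(y_i)'z_i.\tag{6}$$
Here $D$ is a nonnegative form of degree $2r$ in two variables, so it is a sum of squares of forms of degree $r$. Thus $D_i=\sum_aF_a(b_i)^2$ for forms $F_a$ of degree $r$ that do not depend on $i$. Every $f\in\mathcal F$ has $f_l^2\le P_{ll}\|f\|_2^2$, that is, $\sum_{i\ne l}f_i^2\ge\kappa f_l^2$. Consequently $\sum_{i\ne l}w_iD_i\ge\kappa w_lD_l$. Writing $t=J_q(y_l)'z_l$, we obtain from (6)
$$\operatorname{tr}(\Gamma'X)-1=\sum_iw_iJ_q(y_i)'z_i\le w_lt-\sum_{i\ne l}w_iD_i\le w_l(t-\kappa D_l).$$
The right side is nonpositive if $t\le0$. If $t>0$, Hölder's inequality gives $\|\Gamma'b_l\|_q\ge1+t$, so $D_l\ge(q-1)t^2/2$. The right side is then at most $w_l/(2\kappa(q-1))=(p-1)w_l/(2\kappa)$. Lemma 1 completes the proof. ■

Since $\ln(k/(k-d))\le d/(k-d)$, we conclude that
$$K_p(n,\epsilon)\le d+\Big\lceil\frac{(p-1)d}{2\ln(1+\epsilon)}\Big\rceil.$$
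This is the upper bound in (a). As $d\le n^r$, it is also the upper bound in (c) for even $q$.

**Sampling** When $q$ is not even, $D$ is not a polynomial. Lifting still helps, because it lowers the effective exponent from $q$ to $q/\lfloor q/2\rfloor$. We sample by Lewis weights (Cohen and Peng 2015) of the lifted space. The analysis follows the least squares pattern of (Drineas, Mahoney, and Muthukrishnan 2006): bound the variance of a gradient, then use curvature.

Two known facts are needed. First, let $2\le s<\infty$, and let $\mathcal F\subset\mathbb{R}^N$ be a $d$-dimensional subspace on which no coordinate vanishes identically. By (Lewis 1978), there are a positive probability vector $\nu$ and vectors $v_i\in\mathbb{R}^d$ such that
$$\|v_i\|_2^2=d,\qquad\sum_i\nu_iv_iv_i'=I,\qquad\mathcal F=\{(\nu_i^{1/s}v_i'x)_i:x\in\mathbb{R}^d\}.\tag{7}$$
Second, let $\hat\nu$ be the empirical distribution of $k$ independent draws from $\nu$. By the matrix Chernoff bound (Tropp 2012), $\sum_i\hat\nu_iv_iv_i'\succeq I/2$ except with probability at most $de^{-k/(8d)}$.

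**Lemma 4** *Let $q>2$ and $r=\lfloor q/2\rfloor$. If $k\ge8n^r\ln(4n^r)$, then*
$$R_k\le\big(1+C(n^{q/2}/k)^{1/\theta}\big)R.$$

*Proof:* Put $s=q/r\in[2,q]$. Its conjugate is $s^*=2/\theta\le2$. Normalize $R(X)=1$, and take an optimal factorization without zero rows, with notation (4). Apply (7) to
$$\mathcal F=\{(w_i^{1/s}F(b_i))_i:F\text{ a form of degree }r\},$$
whose dimension is $d\le n^r$. For each column $j$ define $x_j$, $\pi_j$ and $g_j$ by
$$w_i^{1/s}y_{ij}^r=\nu_i^{1/s}v_i'x_j\ \ \forall i,\qquad\pi_j=\sum_i\nu_i|v_i'x_j|^s,\qquad g_j=\sum_i(\nu_i-\hat\nu_i)J_s(v_i'x_j)v_i.$$
Then $\sum_j\pi_j=\sum_iw_i\|y_i\|_q^q=1$. Also $\|x_j\|_2\le\pi_j^{1/s}$, so $|v_i'x_j|\le\sqrt d\,\pi_j^{1/s}$. Hence
$$\mathbb E\|g_j\|_2^2\le\frac dk\sum_i\nu_i|v_i'x_j|^{2s-2}\le\frac{d^{s/2}}k\,\pi_j^{2/s^*}.$$
By Jensen's inequality, $\mathbb E\sum_j\|g_j\|_2^{s^*}\le(n^{q/2}/k)^{1/\theta}$. Markov's inequality and the Chernoff bound let us fix a sample with
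$$\sum_j\|g_j\|_2^{s^*}\le2(n^{q/2}/k)^{1/\theta},\qquad\sum_i\hat\nu_iv_iv_i'\succeq I/2.\tag{8}$$

Take any $\Gamma$ with $\|\Gamma'b_i\|_q\le1$ on the sample, and define $z_i,D_i$ by (6). Since $y_{ij}^{r-1}z_{ij}$ is a form of degree $r$ in $b_i$, there are vectors $h_j$ with $w_i^{1/s}y_{ij}^{r-1}z_{ij}=\nu_i^{1/s}v_i'h_j$ for all $i$. We have the identity $J_q(y)z=J_s(y^r)\,y^{r-1}z$. Moreover, (2) and $2\le s\le q$ give $D(y,z)\ge c|y|^{q-s}|z|^s=c|y^{r-1}z|^s$. Therefore
$$w_iJ_q(y_{ij})z_{ij}=\nu_iJ_s(v_i'x_j)\,v_i'h_j,\qquad w_iD(y_{ij},z_{ij})\ge c\,\nu_i|v_i'h_j|^s.$$
Put $\hat w_i=w_i\hat\nu_i/\nu_i$. On the sample, (6) gives $J_q(y_i)'z_i+D_i\le0$. Thus
$$\begin{aligned}\operatorname{tr}(\Gamma'X)-1&\le\sum_i(w_i-\hat w_i)J_q(y_i)'z_i-\sum_i\hat w_iD_i\\&\le\sum_j\Big(g_j'h_j-c\sum_i\hat\nu_i|v_i'h_j|^s\Big)\\&\le\sum_j\big(g_j'h_j-c\,2^{-s/2}\|h_j\|_2^s\big)\le C\sum_j\|g_j\|_2^{s^*},\end{aligned}$$
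where the last line uses Jensen's inequality with (8), and then Young's inequality. The claim follows from (8) and Lemma 1. ■

If $q$ is not even then $r<q/2$. For large enough $C$, the choice $k=\lceil Cn^{q/2}\epsilon^{-\theta}\rceil$ therefore meets the hypothesis for every $n$. This completes the upper bound in (c).

**Large Exponents** For $p>1/\epsilon$ we use Theorem 1 of (Reis and Rothvoss 2026). It states that for $A\in\mathbb{R}^{N\times d}$ and $0<\delta\le1$, some nonnegative diagonal $S$ with $O(d/\delta^2)$ nonzero entries satisfies $(1-\delta)\|Ax\|_1\le\|SAx\|_1\le(1+\delta)\|Ax\|_1$ for all $x$.

**Lemma 5** *For $2\le p\le\infty$ and $0<\epsilon\le1$, we have $K_p(n,\epsilon)=O(n/\epsilon^2)$ with an absolute constant.*

*Proof:* Normalize $R(X)=1$, and let $w_i$ be the row norms of an optimal factorization. Apply the cited theorem to the rows $w_i(b_i',1)$ with $\delta=\epsilon/3$. We obtain weights $\hat w\geq0$ with $O(n/\epsilon^2)$ nonzero entries such that $\sum_i\hat w_i\le1+\delta$ and
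$$\sum_i\hat w_i|b_i'x|\ge(1-\delta)\sum_iw_i|b_i'x|\quad\text{for all }x.$$
Since $1\le q\le2$, there is a measure $\mu$ with $\|y\|_q=\int|y'g|\,d\mu(g)$. For $q=1$ take counting measure on the coordinate vectors. Otherwise take a multiple of the law of independent symmetric $q$-stable variables.

Let $\|\Gamma'b_i\|_q\le1$ on the support of $\hat w$. Substituting $x=\Gamma g$, integrating, and using (3) gives
$$\operatorname{tr}(\Gamma'X)\le\sum_iw_i\|\Gamma'b_i\|_q\le\frac{1+\delta}{1-\delta}\le1+\epsilon.$$
Apply Lemmas 1 and 2. ■

Together with Lemma 3, this proves the upper bound in (b).

## Lower Bounds

Each construction uses a finite set $\mathcal B$. We merge repeated atoms in a factorization, which does not raise its cost. If $\mathcal B$ fails to span $\mathbb{R}^n$, we add a basis of a complementary subspace. The columns of our $X$ lie in the original span, so the added atoms must receive zero coefficients and can be ignored.

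**Bipartite Dictionaries** Let $2\le p\le\infty$ and $0<\eta\le1/2$. For $|u|\le1$ define
$$h(u)=1-\min_{|z|\le1}\Big[\frac{1+u}2(1-z)^q+\frac{1-u}2(1+z)^q\Big]\in[0,1].\tag{9}$$
Let $\bar\sigma_d$ be the average of $d$ independent uniform signs, and put
$$\Delta(d)=\mathbb E\,h(\bar\sigma_d),\qquad g(d)=\eta\Big[\Big(1+\frac{1-\eta}{\eta}\Delta(d)\Big)^{1/q}-1\Big].$$

**Lemma 6** *Let $n=s+t$ with integers $s,t\ge1$, and let $k=K_p(n,\epsilon)$ with $\epsilon>0$. There are positive integers $d_1,\dots,d_t$ with sum at most $k$ such that*
$$\frac1t\sum_ag(d_a)\le\epsilon+s^{-1/2}.$$

*Proof:* Take the atoms $b_{la}=(e_l,e_a)\in\mathbb{R}^s\times\mathbb{R}^t$. Index the columns by the probability space $\{\star\}\cup\{\pm1\}^s$, with mass $\eta$ at $\star$ and the remaining mass uniform. We treat primal and dual rows as functions in $L_p$ and $L_q$ of this space. Multiplying their entries by the masses raised to the powers $1/p$ and $1/q$, respectively, recovers the usual norms and pairing.

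Put $\psi_l(\star)=1$ and $\psi_l(\sigma)=\sigma_l$, and let $X=\frac1{st}\sum_{l,a}b_{la}\psi_l'$. Then $R(X)\le1$, so $X$ has a factorization of cost at most $1+\epsilon$ using at most $k$ atoms. Let $S_a$ be the set of $l$ for which $b_{la}$ is used, and let $d_a=|S_a|$. Row $s+a$ of $X$ is nonzero at $\star$, so $d_a\ge1$.

Let $u_a$ be the average of $\sigma_l$ over $S_a$. Let $z_a$ be a minimizer in (9) at $u_a$, chosen as a function of $u_a$. Define $\zeta_a(\star)=g(d_a)/\eta$ and $\zeta_a(\sigma)=-z_a$. Let $\Gamma$ have the rows $\psi_l$ followed by the rows $\zeta_a$. For $l\in S_a$, symmetry gives $\Pr(\sigma_l=1\mid u_a)=(1+u_a)/2$, and so
$$\|\Gamma'b_{la}\|_q^q=\|\psi_l+\zeta_a\|_q^q=\eta\Big(1+\frac{g(d_a)}\eta\Big)^q+(1-\eta)(1-\Delta(d_a))=1.$$
Since $|z_a|\le1$, inequality (3) now yields
$$1+\epsilon\ge\operatorname{tr}(\Gamma'X)=1+\frac1t\sum_a\Big(g(d_a)-(1-\eta)\,\mathbb E\Big[\frac{z_a}s\sum_l\sigma_l\Big]\Big)\ge1+\frac1t\sum_ag(d_a)-s^{-1/2}.\quad■$$

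*Proof of the lower bound in Theorem 1(a):* Fix $p<\infty$ and $\eta<1/2$. For small $u$, take $z=(p-1)u$ in (9) and expand. Together with $h\ge0$, this gives $h(u)\ge pu^2/2-C|u|^3$ on $[-1,1]$. Hence $\Delta(d)\ge p/(2d)-Cd^{-3/2}$, and
$$\liminf_{d\to\infty}d\,g(d)\ge(1-\eta)\frac p{2q}=(1-\eta)\frac{p-1}2.$$
Every $g(d)$ is positive because $h(1)=1$. So with $\beta=(1-2\eta)(p-1)/2$, there is $d_0=d_0(p,\eta)\geq0$ such that $g(d)\ge\beta/(d+d_0)$ for all $d\ge1$. Lemma 6 and Jensen's inequality give
$$\frac kt+d_0\ge\frac{\beta}{\epsilon+s^{-1/2}}.$$
Take $s=\lceil\sqrt n\rceil$. Then let $n\to\infty$, $\epsilon\to0$ and $\eta\to0$, in that order. ■

*Proof of the lower bound in Theorem 1(b):* All constants in this proof are absolute. For $1\le q\le2$ and $|z|\le1/2$ we have $(1+z)^q\le1+qz+q(q-1)z^2$, so $h(u)\ge q(uz-(q-1)z^2)$. For $u\neq0$, the choice $z=\frac12\operatorname{sign}(u)\min(1,(p-1)|u|)$ gives
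$$h(u)\ge\tfrac14\min\big(|u|,(p-1)u^2\big).$$
The Paley–Zygmund inequality gives $\Pr(|\bar\sigma_d|\ge1/(2\sqrt d))\ge3/16$. With $\eta=1/2$, it follows that $g(d)\ge\Delta(d)/5\ge c\min(p/d,d^{-1/2})$.

Take $s=\lceil\epsilon^{-2}\rceil\le n/2$ in Lemma 6. At least half of the $d_a$ are at most $4k/n$. Hence $\epsilon\ge c\min(pn/k,\sqrt{n/k})$, which rearranges to the claim. ■

**Clustered Dictionaries** Now let $q>2$. Families of about $n^{q/2}$ nearly orthogonal vectors are a familiar obstruction to sparsification; see e.g. (Li, Wang, and Woodruff 2021). We replace each such vector by a cluster of $A$ atoms and measure the cost of omitting half of a cluster. That cost depends on the interaction between two Gram matrices, which are constructed in the Appendix.

**Lemma 7** *Let $q>2$. There is $c=c(q)>0$ with the following property. For every integer $A\ge1$, every $\delta>0$ and all sufficiently large $n$, there are $M\ge cn^{q/2}$ pairs of unit vectors $u_l\in\mathbb{R}^{n_1}$, $v_l\in\mathbb{R}^{n_2}$, with $n_1+An_2\le n$, whose Gram matrices $G=(u_l'u_j)$ and $E=(v_l'v_j)$ satisfy:*

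*(i) $\sum_{j\ne l}|G_{lj}|^q\le16^{-q}$ and $\sum_{j\ne l}|E_{lj}|^q\le A^{q/2}$ for every $l$;*

*(ii) $H=J_q(G)\circ E-I$ has $\|H\|_{sp}\le\delta$;*

*(iii) for every $l$, the sum $\sum_j|G_{lj}|^{q-2}E_{lj}^2$ is at most $2$ if $q<4$, and at most $2A$ otherwise.*

*Proof of the lower bound in Theorem 1(c):* Fix an even $A$ and put $\tau=c_0A^{-1/\theta_0}$, where $c_0\le1/4$ is a small constant depending only on $q$. Apply Lemma 7 with $400^2\delta^2A=\tau/160$.

In both ranges of $q$ we have $\tau\sqrt A\le c_0$ and $\tau^{q-1}A^{q/2}\le c_0^{q-1}$. Also, $\tau$ times the sum in (iii) is at most $2c_0$. So by (2), (i) and (iii), we can choose $c_0$ such that
$$\sum_jD(G_{lj},-\tau E_{lj}\xi_j)\le\tau/400\qquad\text{for all }l\text{ and all }\xi\in[-1,1]^M.\tag{10}$$

Let $G_l$ be column $l$ of $G$. Put $\rho_l=\|G_l\|_q$ and $Q=\sum_l\rho_l^q$, so that $1\le\rho_l^q\le2$ and $M\le Q\le2M$. For $l\le M$ and $a\le A$ define
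$$b_{la}=\frac{(u_l,\ v_l\otimes e_a)}{\rho_l},\qquad X=\frac1A\sum_{l,a}\rho_l\,b_{la}J_q(G_l)'.$$
Since $\|J_q(G_l)\|_p=\rho_l^{q-1}$, we have $R(X)\le Q$. We show that any factorization with at most $MA/4$ atoms has cost
$$W\ge(1+\tau/80)\,Q.\tag{11}$$
We may assume $W\le2Q\le4M$. Let $T$ be the set of clusters $l$ in which at most $A/2$ atoms are used. Then $|T|\ge M/2$. Let $W_T$ be the total cost carried by these clusters.

First we bound $W_T$ from below. Let column $j$ of $\Gamma$ be $(u_j,0)$ for $j\in T$, and zero otherwise. Then $\|\Gamma'b_{la}\|_q$ is at most $1$ for $l\in T$, and at most $1/16$ for $l\notin T$. By (3),
$$W/8\le M/2\le\sum_{j\in T}\rho_j^q=\operatorname{tr}(\Gamma'X)\le W_T+W/16.$$
Hence $W_T\ge W/16$.

Next we exploit the unused atoms. Choose an $M\times A$ matrix $\Xi$ as follows. Rows outside $T$ are zero. Each row in $T$ consists of signs, sums to zero, and equals $+1$ at every used atom. Let $T_0$ be the set of $l$ for which $|(H\Xi)_{la}|>1/400$ for some $a$. By (ii),
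$$|T_0|\le400^2\|H\Xi\|_F^2\le400^2\delta^2AM=\tau M/160.$$
Redefine column $j$ of $\Gamma$ to be $(u_j,\,-\tau v_j\otimes\Xi_{j:}')$ for $j\notin T_0$, and zero for $j\in T_0$. Since the rows of $\Xi$ sum to zero,
$$\operatorname{tr}(\Gamma'X)=\sum_{j\notin T_0}\rho_j^q\ge(1-\tau/80)\,Q.\tag{12}$$
For $l\notin T_0$, restoring the omitted columns and applying (10) gives
$$\rho_l^q\|\Gamma'b_{la}\|_q^q\le\sum_j|G_{lj}-\tau E_{lj}\Xi_{ja}|^q\le\rho_l^q-q\tau\big(\Xi_{la}+(H\Xi)_{la}\big)+\frac{q\tau}{400}.$$
Using $x^{1/q}\le1+(x-1)/q$, we conclude that every used atom with $l\notin T_0$ satisfies
$$\|\Gamma'b_{la}\|_q\le1-\frac\tau2\,\mathbf 1[l\in T]+\frac\tau{200}.\tag{13}$$
For $l\in T_0$, column $l$ of $\Gamma$ is zero, so (i) gives $\|\Gamma'b_{la}\|_q\le1/16+\tau\sqrt A\le1/2$. Thus (13) holds there too. Combining (3), (12) and (13),
$$(1-\tau/80)\,Q\le W-\frac\tau2W_T+\frac\tau{200}W\le(1-\tau/40)\,W,$$
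which proves (11).

Finally, for small $\epsilon$, let $A$ be the largest even integer not exceeding $(c_0/(160\epsilon))^{\theta_0}$. Then $\tau/80>\epsilon$, and Lemma 2 gives $K_p(n,\epsilon)>MA/4\ge cn^{q/2}\epsilon^{-\theta_0}$. ■

**Exact Equivalence** Part (d) reflects the special role of even exponents in isometric embeddings (Delbaen, Jarchow, and Pełczyński 1998). At $p=2$ it reduces to the classical support bound $n(n+1)/2$ for optimal designs.

*Proof of Theorem 1(d):* Let $q$ be even, and take an optimal factorization in the form (4). Both $X=\sum_iw_ib_iJ_q(\Lambda'b_i)'$ and the cost $\sum_iw_i\|\Lambda'b_i\|_q^q$ are linear functions of the symmetric tensor $\sum_iw_ib_i^{\otimes q}$. By the conic Carathéodory theorem, this tensor can be reproduced with at most $\binom{n+q-1}q$ positive weights. This gives the upper bound.

Conversely, for any $1<q<\infty$, suppose the functions $\lambda\mapsto|\lambda'b_i|^q$, $i\le N$, are linearly independent. Choose $\Lambda$ with columns $\lambda_1,\dots,\lambda_N$ so that the matrix $(|\lambda_j'b_i|^q)$ is invertible. Rescale the atoms so that $\|\Lambda'b_i\|_q=1$, and let $\mathcal B=\{b_i\}$ and $X=\sum_ib_iJ_q(\Lambda'b_i)'$.

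By (3) with $\Gamma=\Lambda$, we have $R(X)=N$. Equality in Hölder's inequality forces any optimal factorization to have $\phi_i=w_iJ_q(\Lambda'b_i)$. Comparing the diagonal entries of $\Lambda'X$ gives $\sum_i(w_i-1)|\lambda_j'b_i|^q=0$ for all $j$. So every $w_i$ equals $1$, and $K_p(n,0)\ge N$.

For even $q$, the $q$th powers of linear forms span all forms of degree $q$, so we can take $N=\binom{n+q-1}q$. For other $q$, the function $|\lambda'b|^q$ fails to be infinitely differentiable exactly on $b^\perp$. Pairwise nonparallel atoms then give independent functions, and $N$ is unbounded. ■

## Semi-supervised Representation Learning

Proposition 3 of (Zhang et al. 2011) trains a dictionary $B$ jointly with a predictor $W$ for $n_y$ targets, by stacking their columns into atoms from $\mathcal U=\mathcal B\times\mathcal W\subset\mathbb{R}^{n+n_y}$. Its convex solution $\hat Z$ contains both the input reconstructions and the predictions. Since our bounds hold for every compact spanning set of atoms, they apply directly.

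**Corollary 1** *Suppose $\mathcal U$ is compact and spanning, and both losses are nonnegative. For any numbers of labeled and unlabeled examples, an optimal $\hat Z$ is reproduced exactly by a model with $K_p(n+n_y,\epsilon)$ features. This model obeys the constraints on $B$ and $W$, and its objective is at most $1+\epsilon$ times the convex optimum.*

*Proof:* Apply Lemma 2 to $\mathcal U$ and $\hat Z$. ■

**Computational Method** The proof of (5) uses only the optimality of $\Phi$ for the current dictionary. It therefore gives a deterministic procedure in both cases of Lemma 3. Start from an optimal factorization. Discard zero rows, and if more than $k$ atoms remain, delete the one minimizing $w_lP_{ll}/(1-P_{ll})$. Re-solve the convex problem of Lemma 1, and repeat. The starting factorization must still be found by solving the original convex program, which is not tractable for every set of atoms.

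## Conclusion

We have given a finite dictionary version of the convex reformulation of (Zhang et al. 2011), with bounds that do not depend on the sample size. In high dimension the required number of features is determined up to constants for every $p\ge4/3$ and every even $q$, and with its leading constant for $2\le p<\infty$. The case left unresolved is $q>4$ not an even integer, where the exponent of $1/\epsilon$ lies between $1$ and $2-2\lfloor q/2\rfloor/q$.

## References

Avron, H., and Boutsidis, C. 2013. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.

Bach, F.; Mairal, J.; and Ponce, J. 2008. Convex sparse matrix factorizations. arXiv:0812.1869.

Ball, K.; Carlen, E.; and Lieb, E. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.

Cohen, M., and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. In *STOC*.

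Delbaen, F.; Jarchow, H.; and Pełczyński, A. 1998. Subspaces of $L_p$ isometric to subspaces of $\ell_p$. *Positivity* 2.

Drineas, P.; Mahoney, M.; and Muthukrishnan, S. 2006. Sampling algorithms for $\ell_2$ regression and applications. In *SODA*.

Fickus, M.; Mixon, D.; and Tremain, J. 2012. Steiner equiangular tight frames. *Linear Algebra Appl.* 436.

Haeffele, B., and Vidal, R. 2020. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. *IEEE TPAMI* 42.

Lewis, D. 1978. Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Li, Y.; Wang, R.; and Woodruff, D. 2021. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* 50.

Musco, C.; Musco, C.; Woodruff, D.; and Yasuda, T. 2022. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*.

Nikolov, A.; Singh, M.; and Tantipongpipat, U. 2019. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*.

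Pełczyński, A., and Tomczak-Jaegermann, N. 1988. On the length of faithful nuclear representations of finite rank operators. *Mathematika* 35.

Pellegrino, D., and Teixeira, E. 2026. Sharp discretization of $L_p$ norms. arXiv:2611.40087.

Reis, V., and Rothvoss, T. 2026. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Schechtman, G. 2011. Tight embedding of subspaces of $L_p$ in $\ell_p^n$ for even $p$. *Proc. AMS* 139.

Shenouda, J.; Parhi, R.; Lee, K.; and Nowak, R. 2024. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *JMLR* 25.

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Woodruff, D., and Yasuda, T. 2024. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432.

Zhang, X.; Yu, Y.; White, M.; Huang, R.; and Schuurmans, D. 2011. Convex sparse coding, subspace learning, and semi-supervised extensions. In *AAAI*.

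## Appendix

### Construction of the vectors in Lemma 7

Below, $\gamma>0$ is a small constant depending only on $q$. Constants $C$ do not depend on $A$ or $\gamma$. Asymptotic notation refers to $n\to\infty$ with $q$, $A$ and $\delta$ fixed. Discarding indices cannot increase the sums in (i) and (iii), or the norm in (ii).

*Proof for $q\ge4$:* Put $n_1=\lfloor n/2\rfloor$, $n_2=\lfloor n/(2A)\rfloor$ and $M_0=\lceil\gamma n^{q/2}\rceil$. Draw all $u_l$ and $v_l$, $l\le M_0$, independently as normalized uniform sign vectors. By Khintchine's inequality, the sums in (i) have expectations at most $C\gamma$ and $C\gamma A^{q/2}$. For small $\gamma$, each index therefore violates (i) with probability at most $1/8$. So with probability at least $3/4$, at most half of the indices violate it.

Expand $\operatorname{tr}(H^4)$ as a sum over closed walks of length four. For four distinct indices the expectation factors. The factor involving $E$ equals $\operatorname{tr}((I/n_2)^4)=n_2^{-3}$. By Hölder's inequality, the factor involving $G$ has absolute value at most $\mathbb E|G_{12}|^{4(q-1)}=O(n^{2-2q})$. Each of the other $O(M_0^3)$ terms has absolute expectation at most $\mathbb EH_{12}^4=O(n^{-2q})$, since $H$ has zero diagonal. Hence
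$$\mathbb E\operatorname{tr}(H^4)=O(n^{-1}+n^{-q/2}),$$
and (ii) holds with probability tending to one.

Fix an outcome with both properties and discard the indices violating (i). Finally, (i) and Hölder's inequality bound the sum in (iii) by $1+A\le2A$. ■

For $q<4$ we arrange that $G_{lj}E_{lj}=0$ for almost all pairs. The vectors are supported on the lines of a finite plane, as in the Steiner frames of (Fickus, Mixon, and Tremain 2012), with different lines assigned to the two families.

*Proof for $2<q<4$:* By Bertrand's postulate, choose an odd prime $t$ with $n/(8A)\le t^2\le n/(2A)$, and put $h=(t+1)/2$. Split the $t+1$ directions of the affine plane $\mathbb F_t^2$ into two classes of size $h$. Give each line of the first class $A$ coordinates of $\mathbb{R}^{n_1}$, and each line of the second class one coordinate of $\mathbb{R}^{n_2}$. Then $n_1+An_2=2Aht\le n$ and $Ah^2\ge n/32$.

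Attach $\lceil\gamma n^{q/2}/t^2\rceil$ indices to each point of the plane. For an index $l$, let $u_l$ have entries $\pm(Ah)^{-1/2}$ on the coordinates of the first class lines through its point. Let $v_l$ have entries $\pm h^{-1/2}$ on the second class lines through that point. All other entries are zero, and all signs are independent and uniform.

Two distinct points lie on exactly one common line. So for indices $l,j$ at distinct points,
$$G_{lj}E_{lj}=0,\qquad\mathbb E|G_{lj}|^q\le C(Ah^2)^{-q/2}\le Cn^{-q/2},\qquad|E_{lj}|^q\le h^{-q}\le C(A/n)^{q/2}.$$
These pairs contribute at most $C\gamma$ and $C\gamma A^{q/2}$ in expectation to the sums in (i).

Let $Z_l$ be the sum of $|G_{lj}|^q+|E_{lj}|^q$ over the other indices $j$ at the same point as $l$. There are $O(t^{q-2})$ such indices, so Khintchine's inequality gives
$$\mathbb EZ_l=O(t^{q-2}\,t^{-q/2})=o(1).$$
This is the step that requires $q<4$.

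For small $\gamma$ and large $n$, each index therefore satisfies both (i) and $Z_l\le\min(\delta,1)$ with probability at least $1/2$. Fix an outcome in which at least half of the indices do so, and discard the rest. The quantities $|G_{lj}|^{q-1}|E_{lj}|$ and $|G_{lj}|^{q-2}E_{lj}^2$ vanish for indices at distinct points, and are always at most $|G_{lj}|^q+|E_{lj}|^q$. Hence the symmetric matrix $H$ has absolute row sums at most $\delta$, which gives (ii). Likewise the sum in (iii) is at most $1+Z_l\le2$. ■
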